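\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\MSD}{MSD}

\title{A Minimax Optimal Normal-bundle Bootstrap\\ for Bounded Centered Noise on an Unknown Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal-bundle bootstrap generates new data by exchanging normal residuals between nearby points of a manifold. We determine how much can be gained in this way when the manifold is unknown. The data come from a closed $d$-manifold of positive reach in $\R^n$, $n=d+c$, with density bounded above and below. The noise is normal to the manifold, centered, of nondegenerate covariance, and bounded by a constant smaller than the reach. It is otherwise arbitrary. We construct a variant of the bootstrap whose Wasserstein risk, for $d\ge3$ and every such distribution, is within a constant factor of the risk of the same resampling scheme given the true manifold and the best neighborhood size. If the noise distribution varies at rate $\lambda\in[0,1]$ under parallel transport, the minimax risk is of order $N^{-1/\max(d,c,2)}+(\lambda^{\min(d,n-2)}/N)^{1/n}$, up to a logarithm when $c=2$ or $\max(d,c)\le2$. The variant attains this rate without knowing $\lambda$. The main step is to \emph{maximize} the mean squared distance to the data under finitely many constraints. This gives a polynomially long list of manifolds, one of which recovers the normal spaces at the noiseless rate $N^{-1/d}$ for $d\ge3$. No computational efficiency is claimed.
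\end{abstract}

\section{Introduction}

A data point near a manifold has two parts: a position on the manifold, and a residual normal to it. When residuals at nearby positions have similar distributions they can be exchanged, so that $N$ observations yield up to $N^2$ points. This is the normal-bundle bootstrap (NBB) of Zhang and Ghanem \cite{ZG}, who proposed it for inference and data augmentation. Their analysis concerns the limiting distribution of a constructed point on one fiber, and gives no rate. It leaves two basic questions. Are the constructed data closer to the population than the original data, and by how much? Does the gain survive when the manifold has to be learned?

The second question is the hard one. Residuals have a fixed size, so tilting the normal spaces by an angle $\theta$ can move the constructed points by order $\theta$. A bootstrap that knows the $d$-dimensional manifold can have an error as small as $N^{-1/d}$. Normal spaces can be estimated this well from \emph{noiseless} samples \cite{AL}. But for centered noise of fixed size and unknown distribution, the error bounds in \cite{AL} do not even tend to zero.

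In this paper we answer both questions, for bounded centered normal noise with nondegenerate covariance (Assumption~\ref{ass:basic}). The noise need not be small, symmetric, unimodal or absolutely continuous. Errors are measured in the Wasserstein distance $W_1$, and $c=n-d$ is the codimension.

\begin{enumerate}
\item \emph{The normal bundle can be learned at the noiseless rate, up to a list.} The data determine a list of $N^{O(1)}$ manifolds. One of them recovers the latent points and the normal spaces with root mean square error $O(\delta_N)$, where
\[
\delta_N=N^{-1/d}\quad(d\ge3),\qquad \delta_N=\sqrt{(\log N)/N}\quad(d\le2).
\]
See Theorem~\ref{thm:list}.

\item \emph{Not knowing the manifold costs almost nothing.} We resample within the cells of a random grid, and select the manifold and the cell width from the data. The risk is at most three times that of an oracle who knows the manifold and the best width, plus $O(\delta_N)$. For $d\ge3$ this is a constant multiple of the oracle's risk. See Theorem~\ref{thm:oracle}.

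\item \emph{No other method has a better rate.} If the noise distribution varies at rate $\lambda\in[0,1]$ along the manifold (Assumption~\ref{ass:slow}), then our procedure attains the minimax rate
\begin{equation}\label{eq:rate}
\Phi(N,\lambda)=N^{-1/\max(d,c,2)}+\Bigl(\frac{\lambda^{\min(d,\,n-2)}}{N}\Bigr)^{1/n},
\end{equation}
up to a factor $\log N$ when $c=2$ or $\max(d,c)\le2$. The lower bound needs a mild condition that keeps the model from being too small. See Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{enumerate}

For comparison, a measure on $k$ points is at distance at least of order $k^{-1/n}$ from any distribution with bounded density. So for $c\ge3$, resampling multiplies the effective sample size by a factor of order
\[
\min\bigl\{\lambda^{-d},\ N^{\min(d,c)/\max(d,c)}\bigr\}.
\]
If the noise is identically distributed and $d=c\ge3$, the constructed data are as accurate as $N^2$ new observations, up to a constant. If instead $\lambda>0$ is fixed, no method improves the exponent $1/n$ in the worst case.

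Our method rests on a reversal of least squares. Centered noise makes the true manifold a principal manifold \cite{HS}, that is, a critical point of the mean squared distance. It is not a minimum, because wiggles bring a manifold closer to the data. We use this in our favor. Once finitely many coarse features are fixed, only wiggles remain, and the true manifold is a strict \emph{maximum}. The gap is quadratic in the angle between normal spaces, which is the quantity that the bootstrap needs. We do not try to estimate the coarse features. We enumerate them, resample on every resulting manifold, and let held-out data choose among the outputs. The principal manifold is therefore not required to be unique, isolated or stable.

\subsection{Related literature}

For manifold estimation with noise of fixed size, \cite{GPVW} and \cite{AS} assume uniform noise. The tangent spaces of a $C^k$ manifold are estimated in \cite{AS} at rate $N^{-(k-1)/(2k+d)}$, up to logarithms. Our model is the tubular noise model of \cite{AL} with a lower bound on the covariance. The guarantees in \cite{AL,PS}, and the recent ones for density ridges under Gaussian noise \cite{QY}, give consistency when the noise vanishes as $N$ grows. All these papers return one manifold, whereas we return a list.

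That principal curves are saddle points, and need not be unique, was shown in \cite{DS}. The second variation computed there is the infinitesimal form of our inequality \eqref{eq:drop}. Later work constrains the length \cite{KKLZ}, penalizes roughness \cite{MP}, or changes the objective \cite{GW}. Splitting off finitely many directions and maximizing over the rest is the saddle point reduction of nonlinear analysis \cite{Amann}. We are not aware of an earlier use of it for estimating manifolds.

Wasserstein rates are known for empirical measures \cite{Dudley}, for smooth densities \cite{NWB}, and for measures on an unknown manifold with no noise or vanishing noise \cite{Divol,TY}. The gain from data augmentation is quantified in \cite{CDL,TJ} for a known group of symmetries. Closest in spirit is \cite{BRR}, which estimates a density near an unknown manifold with different smoothness along and across it. That work uses Bayesian mixtures and Hellinger loss, while our distributions need not have a density.

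We also borrow several tools: learning with a list of hypotheses \cite{BBV}, minimum distance selection \cite{Yatracos}, Fourier bounds for matching \cite{BL}, Kato's form of parallel transport \cite{Kato}, and the change of variables behind the segment inequality \cite{CC}.

\section{Mathematics: principal manifolds as constrained maxima}

Fix integers $d,c\ge1$, $n=d+c$, and positive numbers $R$, $\sigma<\tau$, $s$ and $\rho_-\le\rho_+$. We call these the \emph{model parameters}. The letter $C$, and the relation $\asymp$, refer to positive constants that depend only on them. Throughout, $N$ exceeds a constant of this kind. The distance $W_1(\mu,\mu')$ is the supremum of $\mu f-\mu'f$ over 1-Lipschitz functions $f$, or equivalently the least mean distance in a coupling.

\begin{definition}
Let $\MM$ be the set of smooth compact $d$-submanifolds of $\R^n$ without boundary that lie in the closed ball $B(0,R)$ and have reach at least $\tau$. For $\M\in\MM$, let $\pi$ be the nearest point projection. Let $U(y)$ and $L(y)=I-U(y)$ be the projection matrices onto $T_y\M$ and $N_y\M$. For a second manifold $\M'$ we write $\pi'$, $U'$, $L'$.
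\end{definition}

Smoothness is only qualitative here. No bound is imposed on derivatives beyond what the reach implies.

\begin{assumption}\label{ass:basic}
The measure $\mu$ is the distribution of $X=Y+Z$, where for some $\M\in\MM$:
(1) the distribution $\rho$ of $Y$ has a density between $\rho_-$ and $\rho_+$ with respect to volume on $\M$;
(2) given $Y=y$, the distribution $\nu_y$ of $Z$ is supported in $\{z\in N_y\M:|z|\le\sigma\}$;
(3) $\E[Z\mid Y]=0$ and $\E[ZZ^{\mathrm T}\mid Y]\succeq s^2L(Y)$.
\end{assumption}

The next assumption quantifies the slow variation of conditional measures that is postulated in \cite{ZG}. It is used only in Theorems~\ref{thm:upper} and~\ref{thm:lower}. Let $T_\gamma$ denote parallel transport of normal vectors along a path $\gamma$.

\begin{assumption}\label{ass:slow}
For some $\lambda\in[0,1]$ and every smooth path $\gamma$ in $\M$ from $y_0$ to $y_1$,
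\[
W_1\bigl((T_\gamma)_\#\nu_{y_0},\,\nu_{y_1}\bigr)\le\lambda\,\mathrm{length}(\gamma).
\]
We write $\mathcal P_\lambda$ for the set of measures that satisfy both assumptions.
\end{assumption}

\subsection{Differential geometry}

We use the following standard facts about $\M\in\MM$; see \cite[Thms 4.8, 4.18]{Federer}, \cite[Secs 5--6]{NSW} and \cite{AL}.
\begin{itemize}
\item[(G1)] If $z\in N_y\M$ and $|z|<\tau$, then $\pi(y+z)=y$. On the set of points within distance $r<\tau$ of $\M$, the map $\pi$ is $\tau/(\tau-r)$-Lipschitz.
\item[(G2)] The second fundamental form has norm at most $1/\tau$, so the shape operator satisfies $\|S_z\|\le|z|/\tau$. For $|z|<\tau$ we have $d\pi(y+z)=(I-S_z)^{-1}U(y)$, and Lebesgue measure is $\det(I-S_z)\,dz\,dy$.
\item[(G3)] For $y_0,y_1\in\M$, we have $|L(y_0)(y_1-y_0)|\le|y_1-y_0|^2/(2\tau)$ and $\|U(y_1)-U(y_0)\|\le C|y_1-y_0|$.
\item[(G4)] Around each point, $\M$ has a $C$-bi-Lipschitz chart on a ball of constant radius. Also $\Vol(\M\cap B(y,r))\asymp r^d$ for $y\in\M$ and $r\le 2R$.
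\end{itemize}

Say that $\M'\in\MM$ is \emph{close} to $\M$ if their Hausdorff distance satisfies $\Haus(\M,\M')\le(\tau-\sigma)/2$. For such a pair, define on $\M$
\[
v(y)=\pi'(y)-y,\qquad \Delta(y)=U'(\pi'(y))-U(y),\qquad \theta=\|\Delta\|,\qquad e=|v|+\theta.
\]
We call $e$ the \emph{error function} of $\M'$. It measures both displacement and tilt. Matrix norms are operator norms. For a scalar or vector function on $\M$, $\|\cdot\|_\rho$ is the norm in $L^2(\rho)$.

\begin{proposition}[comparison]\label{prop:compare}
Let $\M'$ be close to $\M$. Then $v$, $\Delta$ and $e$ are bounded by $C$ and are $C$-Lipschitz, and $|\nabla v|\le Ce$. For $y\in\M$ and $z\in N_y\M$ with $|z|\le\sigma$,
\begin{gather}
|\pi'(y+z)-\pi'(y)|\le C|z|\,\theta(y),\qquad |\pi'(y+z)-y|\le Ce(y),\label{eq:proj}\\
\dist(y+z,\M')^2\le|z-v(y)|^2-\tfrac12|\Delta(y)z|^2.\label{eq:drop}
\end{gather}
\end{proposition}

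\begin{proof}
The Lipschitz bounds follow from (G1) and (G3). Put $y'=\pi'(y)$, and note that $v(y)\in N_{y'}\M'$. By (G2), $d\pi'(y)=U'(y')+O(|v|)$. So for a unit vector $\xi\in T_y\M$ we have $dv(\xi)=\Delta\xi+O(|v|)$, which gives $|\nabla v|\le Ce$.

Write $y+z=y'+w$, where $w=z-v$ and $|w|\le(\sigma+\tau)/2$. The component of $w$ tangent to $\M'$ at $y'$ is $u=U'(y')z=\Delta z$. The point $y'+w-u$ projects to $y'$, so (G1) gives $|\pi'(y+z)-y'|\le C|u|$. This proves \eqref{eq:proj}.

Let $\gamma$ be the geodesic of $\M'$ with $\gamma(0)=y'$ and $\dot\gamma(0)=u/2$. Then $|\gamma(1)-y'|\le|u|/2$, and by (G2), $|\gamma(1)-y'-u/2|\le|u|^2/(8\tau)$. Since $\langle w,u\rangle=|u|^2$ and $|w|\le\tau$,
\[
|y'+w-\gamma(1)|^2\le|w|^2-|u|^2+\tfrac14|u|^2+\tfrac14|u|^2 .
\]
This proves \eqref{eq:drop}.
\end{proof}

Under Assumption~\ref{ass:basic} we have $\E[\,|\Delta(Y)Z|^2\mid Y]\ge s^2\|\Delta L\|^2$. Moreover $\Delta L=U'L$, and $\|U'L\|=\|U'-U\|$ for orthogonal projections of equal rank. Therefore
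\begin{equation}\label{eq:garding}
\E\bigl[\,|Z-v(Y)|^2-\tfrac12|\Delta(Y)Z|^2-|Z|^2\bigr]\le\|v\|_\rho^2-\tfrac12s^2\|\theta\|_\rho^2 .
\end{equation}
By \eqref{eq:drop}, the mean squared distance decreases whenever the tilt dominates the displacement.

Next we compare parallel transports. For a smooth curve $L(t)$, $t\in[0,1]$, of orthogonal projections, let $G(t)$ solve
\[
\dot G=[\dot L,L]\,G,\qquad G(0)=I.
\]
The commutator is skew-symmetric, so $G$ is orthogonal. If $L(t)=L(\gamma(t))$, then $T_\gamma$ is the restriction of $G(1)$ to $N_{\gamma(0)}\M$ \cite{Kato}. Two nearby manifolds may have very different curvatures, so we need a bound that does not involve $\dot L'-\dot L$.

\begin{proposition}[transport]\label{prop:transport}
Let $L(t)$ and $L'(t)$ be two such curves with speeds at most $C$, and let $D=L'-L$. Then
\[
\|G'(1)-G(1)\|\le C\Bigl(\|D(0)\|+\|D(1)\|+\int_0^1\|D(t)\|\,dt\Bigr).
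\]
\end{proposition}

\begin{proof}
We have $\frac{d}{dt}(G^{\mathrm T}G')=G^{\mathrm T}([\dot L',L']-[\dot L,L])G'$ and
\[
[\dot L',L']-[\dot L,L]=\tfrac{d}{dt}[D,L]-[D,\dot L]+[\dot L',D].
\]
Integrate over $[0,1]$, treating the first term by parts. Since $\dot G$ and $\dot G'$ are bounded, the claim follows.
\end{proof}

For $y_0,y_1\in\M$ with $|y_0-y_1|\le\sigma$, let $\gamma_{y_0y_1}(t)=\pi((1-t)y_0+ty_1)$ be the projected chord. Let $T_{y_0\to y_1}$ be the transport along it. The path has speed at most $C|y_1-y_0|$, so
\begin{equation}\label{eq:short}
|(y_1+T_{y_0\to y_1}z)-(y_0+z)|\le C|y_1-y_0|\qquad(z\in N_{y_0}\M,\ |z|\le\tau).
\end{equation}

\subsection{Signature of a manifold}

We now give finitely many constraints under which the tilt dominates the displacement. Let $\eta\in(0,1)$ satisfy $(1+\sqrt n)\eta\le\min\{\sigma,(\tau-\sigma)/2\}$, and let $N\ge1/\eta$. Tile $\R^n$ by cubes of side $\eta$, and keep those that meet $B(0,R+1)$.

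\begin{definition}
The \emph{signature} of $\M\in\MM$ records two quantities for each such cube $Q$: the distance from the center of $Q$ to $\M$, and the average of $\pi$ over $Q$. (The map $\pi$ is defined almost everywhere.) Two manifolds are in the same \emph{bin} if their signatures agree after every coordinate is rounded down to a multiple of $1/N$.
\end{definition}

There are at most $(CN)^{C\eta^{-n}}$ nonempty bins.

\begin{proposition}[signature]\label{prop:signature}
If $\M'$ is in the bin of $\M$, then it is close to $\M$, and
\[
\|v\|_\rho^2\le C\eta^2\|e\|_\rho^2+CN^{-2},
\]
where $C$ does not depend on $\eta$.
\end{proposition}

\begin{proof}
A point of either manifold is within $\sqrt n\,\eta/2$ of the center of a cube. Comparing the distances from that center gives $\Haus(\M,\M')\le\sqrt n\,\eta+1/N$. So $\M'$ is close to $\M$.

Let $\Omega$ be the union of the cubes that meet the $\eta$-neighborhood of $\M$. It contains that neighborhood and lies in the $(1+\sqrt n)\eta$-neighborhood. By (G2), every $g\ge0$ on $\M$ satisfies
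\begin{equation}\label{eq:tube}
\int_\Omega g\circ\pi\,dx\asymp\eta^c\int_\M g\,d\rho .
\end{equation}
Put $V=v\circ\pi$. On $\Omega$, Proposition~\ref{prop:compare} gives
\[
|\nabla V|\le C\,e\circ\pi,\qquad |V-(\pi'-\pi)|\le C\eta\,\theta\circ\pi.
\]
The average of $\pi'-\pi$ over a cube $Q\subset\Omega$ has norm at most $\sqrt n/N$. Let $V_Q$ be the average of $V$ over $Q$. The Poincar\'e and Jensen inequalities give
\[
\int_Q|V|^2\le|Q|\,|V_Q|^2+C\eta^2\int_Q|\nabla V|^2\le\frac{C|Q|}{N^2}+C\eta^2\int_Q(e\circ\pi)^2 .
\]
Sum over $Q$ and apply \eqref{eq:tube}.
\end{proof}

\subsection{Empirical measure}

To pass from \eqref{eq:garding} to a sample, we need a uniform deviation bound that shrinks with the error function. Write $P_N$ for a sample average, $P$ for the corresponding expectation, and $\rho_N$ for the empirical measure of $Y_1,\dots,Y_N$.

\begin{proposition}[deviation]\label{prop:deviation}
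Let $(Y_i,\xi_i)$, $i\le N$, be i.i.d.\ with $Y_i\sim\rho$ and $\xi_i\in[-1,1]$. Then $\E W_1(\rho_N,\rho)^2\le C\delta_N^2$. Moreover, there is a random variable $\Gamma\ge0$ with $\E\Gamma^2\le C\delta_N^2$ such that
\[
|(P_N-P)\,\xi f(Y)|\le\Gamma\,(\|e\|_\rho+\Gamma)
\]
holds simultaneously for all Lipschitz $f$ and all 1-Lipschitz $e$ on $\M$ that satisfy $|f|+|\nabla f|\le e$ almost everywhere.
\end{proposition}

\begin{proof}
By (G4), there is a $C$-Lipschitz partition of unity with at most $C$ members $\chi$, each supported in $\varphi(B(0,r_0))$ for a $C$-bi-Lipschitz chart $\varphi:B(0,2r_0)\to\M$. Here $r_0$ is a constant. Fix one member, and regard $B(0,2r_0)$ as a subset of the flat $d$-torus of side $8r_0$. Let $g=(\chi f)\circ\varphi$, extended by zero. Let $m$ be the signed measure $(P_N-P)(\xi\delta_Y)$, restricted to the chart and carried to the torus. The contribution of this chart is $m(g)$.

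Let $h=\delta_N<r_0$, and let $\kappa_h$ be a standard smooth mollifier supported in $B(0,h)$. Every Fourier coefficient of $m$ has second moment at most $C/N$. Hence
\[
\E\|\kappa_h*m\|_{H^{-1}}^2\le\frac CN\sum_{l\in\mathbb Z^d}\frac{(1+h|l|)^{-d}}{1+|l|^2}\le C\delta_N^2,
\]
because the sum is $O(h^{2-d})$ for $d\ge3$ and $O(\log(1/h))$ for $d\le2$. The lower bound on the density gives $\|g\|_{H^1}\le C\|e\|_\rho$. Since $e$ is 1-Lipschitz, $|g-\kappa_h*g|\le Ch(e\circ\varphi+h)$ on the chart.

Let $\Gamma_\xi$ be $h$ plus the sum of $\|\kappa_h*m\|_{H^{-1}}$ over the charts, so that $\E\Gamma_\xi^2\le C\delta_N^2$. Writing $m(g)=m(\kappa_h*g)+m(g-\kappa_h*g)$ and summing, we obtain
\begin{equation}\label{eq:dev}
|(P_N-P)\,\xi f(Y)|\le C\Gamma_\xi\|e\|_\rho+Ch\,(P_Ne+Pe+h).
\end{equation}
Apply this with $\xi\equiv1$ and $e\equiv2R+1$ to the 1-Lipschitz functions that vanish at a given point of $\M$. It gives $W_1(\rho_N,\rho)\le C\Gamma_1$, which proves the first claim. For general $e$ it follows that $P_Ne\le Pe+C\Gamma_1$. Substituting in \eqref{eq:dev} proves the second claim with $\Gamma=C(\Gamma_\xi+\Gamma_1)$.
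\end{proof}

\section{Algorithm}

We first describe resampling on a given manifold. Let $\eps_0\le\min\{1,\sigma/\sqrt n\}$ be a small constant, chosen in the proofs of Proposition~\ref{prop:stable} and Theorem~\ref{thm:upper}. The candidate widths are $\mathcal E_N=\{2^{-k}\eps_0:k=0,1,\dots,\lfloor\log_2N\rfloor\}$.

\begin{definition}\label{def:nbb}
Let $\M'\in\MM$, $\eps\le\eps_0$, and points $X_1,\dots,X_N$ be given. Put $Y_i'=\pi'(X_i)$, breaking ties lexicographically, and $Z_i'=X_i-Y_i'$. Partition $\R^n$ into cubic \emph{cells} of side $\eps$, using a grid with a uniformly random shift. Let $A'(j)$ be the set of $i$ such that $Y_i'$ and $Y_j'$ share a cell. With $T'$ denoting transport on $\M'$, the constructed points and the \emph{bootstrap measure} are
\[
\tilde X'_{ij}=Y_i'+T'_{Y_j'\to Y_i'}Z_j',\qquad
\tilde\mu_{\M',\eps}=\frac1N\sum_{j=1}^N\frac1{|A'(j)|}\sum_{i\in A'(j)}\delta_{\tilde X'_{ij}}.
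\]
For the true manifold we drop the primes, and call $\tilde\mu_{\M,\eps}$ the \emph{oracle bootstrap}.
\end{definition}

Cells replace the nearest neighbors of \cite{ZG}, so that every base point and every residual carries total weight $1/N$. Parallel transport is the continuous form of their frame alignment.

Algorithm~\ref{alg:main} splits a sample of size $3N$ into three equal parts. We write $\MSD_N(\M')$ for the mean squared distance from the first part to $\M'$, and $P_N^{(3)}$ for the average over the third part.

\begin{algorithm}[ht]
\caption{Normal-bundle bootstrap with a list of manifolds}\label{alg:main}
\begin{algorithmic}[1]
\State In each nonempty bin, choose a manifold that maximizes $\MSD_N$ to within $1/N$.
\State For each chosen $\M'$ and each $\eps\in\mathcal E_N$, form $\tilde\mu_{\M',\eps}$ from the second part. Call these measures $\mu_1,\dots,\mu_H$.
\State For each pair $(k,l)$, find a 1-Lipschitz $f_{kl}$ with $f_{kl}(0)=0$ and $(\mu_k-\mu_l)f_{kl}=W_1(\mu_k,\mu_l)$.
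\State Return the measure $\hat\mu=\mu_a$ that minimizes $\max_{k,l}|(\mu_a-P_N^{(3)})f_{kl}|$.
\end{algorithmic}
\end{algorithm}

To make line 1 measurable, fix in each bin a sequence that is dense in Hausdorff distance, and take its first term within $1/N$ of the supremum. Line 3 consists of finite linear programs.

\subsection{Properties of the list}

\begin{theorem}[list]\label{thm:list}
Let $\eta$ be a sufficiently small constant, depending only on the model parameters. Then line 1 returns at most $N^C$ manifolds. Under Assumption~\ref{ass:basic}, the one chosen from the bin of $\M$ is close to $\M$, and its error function satisfies
\[
\E\|e\|_\rho^2\le C\delta_N^2 .
\]
In particular, calling it $\M'$, we have for a new observation $X=Y+Z$
\[
\E|\pi'(X)-Y|^2+\E\|L'(\pi'(X))-L(Y)\|^2\le C\delta_N^2 .
\]
\end{theorem}

\begin{proof}
Closeness is part of Proposition~\ref{prop:signature}. Since $\M$ competes in its own bin, $\MSD_N(\M')\ge P_N|Z|^2-1/N$. By \eqref{eq:drop},
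\begin{equation}\label{eq:basic}
-\frac1N\le P_N\Bigl[\,|v(Y)|^2-2\langle Z,v(Y)\rangle-\tfrac12Z^{\mathrm T}(\Delta^{\mathrm T}\Delta)(Y)\,Z\Bigr].
\end{equation}
The bracket is a linear combination of boundedly many terms $\xi f(Y)$. Here $\xi$ is $1$, a coordinate of $Z$, or a product of two coordinates. Correspondingly, $f$ is $|v|^2$, a coordinate of $v$, or an entry of $\Delta^{\mathrm T}\Delta$. By Proposition~\ref{prop:compare}, each $f$ satisfies $|f|+|\nabla f|\le Ce$, and $e$ is $C$-Lipschitz.

Apply Proposition~\ref{prop:deviation} to each term, after rescaling by constants. That proposition is uniform in $f$ and $e$, so it does not matter that they depend on the data. With \eqref{eq:garding} and \eqref{eq:basic}, it gives
\[
\tfrac12s^2\|\theta\|_\rho^2\le\|v\|_\rho^2+\Gamma(\|e\|_\rho+\Gamma)+1/N,\qquad \E\Gamma^2\le C\delta_N^2 .
\]
Since $\|e\|_\rho^2\le2\|v\|_\rho^2+2\|\theta\|_\rho^2$, Proposition~\ref{prop:signature} now yields
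\[
\|e\|_\rho^2\le C_1\eta^2\|e\|_\rho^2+C\Gamma(\|e\|_\rho+\Gamma)+C/N,
\]
with constants that do not depend on $\eta$. Fix $\eta$ so that $C_1\eta^2\le1/2$. Then $\|e\|_\rho^2\le C(\Gamma^2+1/N)$. Take expectations and use $1/N\le\delta_N^2$. The statement about a new observation follows from \eqref{eq:proj} and (G3). With $\eta$ fixed, the number of bins is at most $N^C$.
\end{proof}

From now on $\eta$ has this value.

\subsection{Stability of resampling}

Changing the manifold changes which points share a cell, and smaller cells are affected more often. But in a smaller cell each residual also travels less far. The two effects cancel, and the following bound is uniform in the width.

\begin{proposition}[stability]\label{prop:stable}
Let Assumption~\ref{ass:basic} hold, and let $\M'$ be a fixed manifold close to $\M$. If the two bootstrap measures use the same sample and the same random grid, then for every $\eps\le\eps_0$,
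\[
\E\,W_1(\tilde\mu_{\M',\eps},\tilde\mu_{\M,\eps})\le C\|e\|_\rho .
\]
\end{proposition}

\begin{proof}
Given the sample and the grid, draw $J$ uniformly from $\{1,\dots,N\}$. Then draw $I$ and $I'$ uniformly from $A(J)$ and $A'(J)$, coupled to agree with the largest possible probability. The pair $(\tilde X_{IJ},\tilde X'_{I'J})$ is a coupling of the two measures. Note that $I$ is also uniform on $\{1,\dots,N\}$.

\emph{The event $I\ne I'$.} By \eqref{eq:short}, both constructed points are within $C\eps$ of $X_J$. Call $j$ \emph{moved} if $Y_j$ and $Y_j'$ lie in different cells, and let $m$ be the number of moved indices. The random grid separates these two points with probability at most $\sqrt n\,|Y_j-Y_j'|/\eps$. So \eqref{eq:proj} gives $\E m\le CN\|e\|_\rho/\eps$.

For a cell $Q$, let $A_Q=\{i:Y_i\in Q\}$ and $A_Q'=\{i:Y_i'\in Q\}$. If $J\in A_Q\cap A_Q'$, then $I\ne I'$ has conditional probability
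\[
1-\frac{|A_Q\cap A_Q'|}{\max(|A_Q|,|A_Q'|)}\le\frac{|A_Q\,\triangle\,A_Q'|}{|A_Q\cap A_Q'|}.
\]
Since $\sum_Q|A_Q\,\triangle\,A_Q'|=2m$, and $J$ is moved with probability $m/N$, the event has probability at most $3m/N$ given the sample and the grid. It therefore contributes at most $C\|e\|_\rho$ to the expected cost.

\emph{The event $I=I'$.} Let
\[
x_t=(1-t)Y_J+tY_I,\qquad x_t'=(1-t)Y_J'+tY_I',\qquad \gamma(t)=\pi(x_t).
\]
By \eqref{eq:proj}, $|x_t-x_t'|\le C(e(Y_I)+e(Y_J))$. The vector $x_t-\gamma(t)$ is normal to $\M$ and has length at most $\sigma$, so \eqref{eq:proj} also gives $|\pi'(x_t)-\pi'(\gamma(t))|\le C\theta(\gamma(t))$. By (G1) and (G3),
\[
\|L'(\pi'(x_t'))-L(\gamma(t))\|\le C\bigl(e(Y_I)+e(Y_J)+\theta(\gamma(t))\bigr).
\]
Apply Proposition~\ref{prop:transport}, and use $|Z_J'-Z_J|=|Y_J'-Y_J|$. This gives
\begin{equation}\label{eq:cost}
|\tilde X'_{IJ}-\tilde X_{IJ}|\le C\Bigl(e(Y_I)+e(Y_J)+\int_0^1\theta(\gamma_{Y_JY_I}(t))\,dt\Bigr).
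\end{equation}

We bound the expectation of the right side without restricting to $I=I'$. The first two terms have expectation at most $\|e\|_\rho$, and so does the integral on the event $I=J$. For $I\ne J$, condition on the grid, on the cells that contain the $Y_i$, and on $(I,J)$. Then $Y_J$ and $Y_I$ are independent draws from $\rho$ conditioned on their common cell. So, given the grid, the rest of the expected integral is at most
\begin{equation}\label{eq:segment}
\sum_{Q:\,\rho(Q)>0}\frac1{\rho(Q)}\int_0^1\!\!\int_Q\!\int_Q\theta(\gamma_{y_0y_1}(t))\,d\rho(y_1)\,d\rho(y_0)\,dt .
\end{equation}

Fix $y_0\in\M\cap Q$ and $t\ge1/2$. On the convex set $Q$ we have $d\pi=U(y_0)+O(\eps)$, by (G2) and (G3). For $y_1,y_2\in\M\cap Q$, (G3) gives $|L(y_0)(y_1-y_2)|\le C\eps|y_1-y_2|$. If $\eps_0$ is small enough, it follows that
\[
|\gamma_{y_0y_1}(t)-\gamma_{y_0y_2}(t)|\ge\tfrac14|y_1-y_2| .
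\]
Thus the map $y_1\mapsto\gamma_{y_0y_1}(t)$ pushes volume forward to at most $4^d$ times volume. Its image lies in $Q^+$, the $\sqrt n\,\eps$-neighborhood of $Q$. The integral over $y_1$ in \eqref{eq:segment} is therefore at most $C\int_{Q^+}\theta\,d\rho$, and the integral over $y_0$ cancels the factor $1/\rho(Q)$. For $t\le1/2$, exchange the roles of $y_0$ and $y_1$. The sets $Q^+$ have bounded overlap, so \eqref{eq:segment} is at most $C\|\theta\|_\rho$.
\end{proof}

\subsection{Statistical properties}

Our main theorem makes no assumption on how the noise distribution varies along the manifold.

\begin{theorem}[oracle inequality]\label{thm:oracle}
For every $\mu$ and $\M$ as in Assumption~\ref{ass:basic}, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\,W_1(\hat\mu,\mu)\le3\min_{\eps\in\mathcal E_N}\E\,W_1(\tilde\mu_{\M,\eps},\mu)+C\delta_N .
\]
If $d\ge3$, the right side is at most $C\min_{\eps\in\mathcal E_N}\E\,W_1(\tilde\mu_{\M,\eps},\mu)$.
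\end{theorem}

\begin{proof}
Let $\Lambda=\max_{k,l}|(P_N^{(3)}-\mu)f_{kl}|$. The functions $f_{kl}$ are independent of the third part of the sample, and are bounded by $R+\sigma$ on the support of $\mu$. There are $H^2\le N^C$ of them. By Hoeffding's inequality, $\E\Lambda\le C\sqrt{(\log N)/N}\le C\delta_N$.

The criterion in line 4, evaluated at any candidate $\mu_a$, is at most $W_1(\mu_a,\mu)+\Lambda$. At $\hat\mu$ it is no larger. One of the $f_{kl}$ attains $W_1(\hat\mu,\mu_a)$, so $W_1(\hat\mu,\mu_a)\le2W_1(\mu_a,\mu)+2\Lambda$. Hence
\[
W_1(\hat\mu,\mu)\le3W_1(\mu_a,\mu)+2\Lambda .
\]
Take $\mu_a=\tilde\mu_{\M',\eps}$, where $\M'$ is the manifold in Theorem~\ref{thm:list}. It is independent of the second part of the sample. Applying Proposition~\ref{prop:stable} conditionally on $\M'$ gives
\[
\E W_1(\mu_a,\mu)\le\E W_1(\tilde\mu_{\M,\eps},\mu)+C\delta_N .
\]
This proves the first claim.

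Finally, $\pi$ is $C$-Lipschitz on the $\sigma$-neighborhood of $\M$, and maps $\tilde\mu_{\M,\eps}$ and $\mu$ to $\rho_N$ and $\rho$. By (G4), $N$ balls of radius $N^{-1/d}/C$ cover at most half the mass of $\rho$. So $W_1(\tilde\mu_{\M,\eps},\mu)\ge N^{-1/d}/C$, which proves the second claim.
\end{proof}

\begin{theorem}[rate]\label{thm:upper}
For every $\lambda\in[0,1]$, with $\Phi$ as in \eqref{eq:rate},
\[
\sup_{\mu\in\mathcal P_\lambda}\E\,W_1(\hat\mu,\mu)\le C\,\Phi(N,\lambda)\log N .
\]
The factor $\log N$ can be omitted if $\max(d,c)\ge3$ and either $c\ne2$ or $\lambda=0$. Neither $C$ nor the algorithm depends on $\lambda$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:oracle}, it suffices to bound the risk of $\tilde\mu=\tilde\mu_{\M,\eps}$ for one $\eps\in\mathcal E_N$. Let $\bar\mu$ be the expectation of $\tilde\mu$ given the grid and all the $Y_i$.

\emph{Bias.} Let $\mu_y$ be the distribution of $y+Z$ with $Z\sim\nu_y$. The measure $\bar\mu$ gives weight $1/N$ to each $Y_i$, with residual distribution
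\[
\frac1{|A(i)|}\sum_{j\in A(i)}(T_{Y_j\to Y_i})_\#\nu_{Y_j}.
\]
By Assumption~\ref{ass:slow}, $\bar\mu$ is within $C\lambda\eps$ of $N^{-1}\sum_i\mu_{Y_i}$. The map $y\mapsto\mu_y$ is $C$-Lipschitz in $W_1$. This follows from \eqref{eq:short} and $\lambda\le1$ for nearby points, and from boundedness for distant ones. So $N^{-1}\sum_i\mu_{Y_i}$ is within $CW_1(\rho_N,\rho)$ of $\mu$. By Proposition~\ref{prop:deviation},
\begin{equation}\label{eq:bias}
\E W_1(\bar\mu,\mu)\le C(\lambda\eps+\delta_N).
\end{equation}

\emph{Fluctuation.} We use two standard facts \cite[Chs 4--5]{Wainwright}. First, the 1-Lipschitz functions bounded by $C$ on a ball of constant radius in $\R^k$ have metric entropy at most $Ct^{-k}$ at scale $t$, in the uniform norm. Second, let $\zeta_1,\dots,\zeta_m$ be independent, and let a class of functions bounded by $C$ have entropy $\mathcal H(t)$ in the uniform norm. Then symmetrization and chaining give, for every $\alpha\in(0,1]$,
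\begin{equation}\label{eq:chain}
\E\sup_g\Bigl|\frac1m\sum_{j}\bigl(g(\zeta_j)-\E g(\zeta_j)\bigr)\Bigr|\le C\alpha+\frac C{\sqrt m}\int_\alpha^C\sqrt{1+\mathcal H(t)}\,dt .
\end{equation}
We apply these facts conditionally on the grid and the $Y_i$, so that the residuals are independent. By (G4), at most $C\eps^{-d}$ cells meet $\M$.

Suppose $c\ge2$. At a base point whose cell holds $m$ points, we have the empirical measure of $m$ independent vectors in a $c$-dimensional ball. By \eqref{eq:chain} with $\alpha=m^{-1/c}$, its expected distance from its mean is at most $Cm^{-1/c}$. There is an extra factor $\log N$ if $c=2$. Average over base points and use concavity:
\[
\E W_1(\tilde\mu,\bar\mu)\le\frac CN\,\E\sum_Q|A_Q|^{1-1/c}\le C(N\eps^d)^{-1/c},
\]
with the same extra factor. Choose $\eps\in\mathcal E_N$ with $\eps\asymp\min\{1,(\lambda^cN)^{-1/n}\}$. Then
\[
\lambda\eps+(N\eps^d)^{-1/c}\le C\bigl(N^{-1/c}+(\lambda^d/N)^{1/n}\bigr).
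\]

Suppose $c=1$. Here we must also use cancellation between cells. If $\eps_0$ is small enough, (G3) gives a continuous unit normal field $\mathbf n_Q$ on $\M\cap Q^+$. Transport along projected chords preserves it. Write $Z_j=\zeta_j\mathbf n_{Q_j}(Y_j)$, where $Q_j$ is the cell of $Y_j$. For a 1-Lipschitz $f$ with $f(0)=0$,
\[
\tilde\mu f=\frac1N\sum_jg_f(Q_j,\zeta_j),\qquad
g_f(Q,\zeta)=\frac1{|A_Q|}\sum_{i\in A_Q}f\bigl(Y_i+\zeta\,\mathbf n_Q(Y_i)\bigr).
\]
The map $f\mapsto g_f$ does not increase uniform distances, and each $g_f(Q,\cdot)$ is 1-Lipschitz. So the class $\{g_f\}$ has entropy at most $C\min\{t^{-n},\eps^{-d}t^{-1}\}$. Let $\alpha\to0$ in \eqref{eq:chain} and split the integral at $t=\eps$. This gives
\[
\E W_1(\tilde\mu,\bar\mu)\le C(N\eps^{n-2})^{-1/2},
\]
with an extra factor $\log N$ if $d=1$. Choose $\eps\asymp\min\{1,(\lambda^2N)^{-1/n}\}$. Then
\[
\lambda\eps+(N\eps^{n-2})^{-1/2}\le C\bigl(N^{-1/2}+(\lambda^{n-2}/N)^{1/n}\bigr).
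\]

Combining these bounds with \eqref{eq:bias} proves the first claim. If $\max(d,c)\ge3$, then $\delta_N+N^{-1/2}\log N\le CN^{-1/\max(d,c)}$, and the second claim follows.
\end{proof}

\subsection{Optimality}

The matching lower bound holds for all estimators, even those that are given the manifold.

\begin{theorem}[lower bound]\label{thm:lower}
Suppose that $s^2<\sigma^2/(c+2)$, and that $\MM$ contains a round $d$-sphere $\mathcal S$ with $\rho_-<1/\Vol(\mathcal S)<\rho_+$. Then for every $\lambda\in[0,1]$ and every estimator $\check\mu$ based on $3N$ observations,
\[
\sup_{\mu\in\mathcal P_\lambda}\E\,W_1(\check\mu,\mu)\ge\Phi(N,\lambda)/C .
\]
\end{theorem}

\begin{proof}
The sphere has a global parallel orthonormal frame $E(y)$ of its normal bundle, made of the radial vector and $c-1$ constant vectors. Let $B$ be the ball of radius $\sigma$ in $\R^c$. The map $(y,z)\mapsto y+E(y)z$ is bi-Lipschitz on $\mathcal S\times B$, so we may work on this product. In these coordinates parallel transport is the identity. Let $\mu_0$ be the uniform product measure. Its noise has covariance $\sigma^2I/(c+2)$.

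\emph{A general bound.} Let $\phi_1,\dots,\phi_K$ have disjoint supports, be bounded by 1 and $C/h$-Lipschitz, and satisfy $\mu_0\phi_k=0$ and $\mu_0\phi_k^2\asymp1/K$. For $0<a\le1/2$ and $\omega\in\{\pm1\}^K$, put
\[
\mu_\omega=\Bigl(1+a\sum_k\omega_k\phi_k\Bigr)\mu_0 .
\]
Testing against the $C$-Lipschitz function $h\sum_k(\omega_k-\omega_k')\phi_k$ gives
\[
W_1(\mu_\omega,\mu_{\omega'})\ge\frac{ah}{CK}\,\#\{k:\omega_k\ne\omega_k'\}.
\]
If $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance is at most $Ca^2/K$. By Assouad's lemma \cite[Thm 2.12]{Tsybakov}, the minimax risk over this family is at least $ah/C$, provided that $Na^2\le CK$.

We use three families. In each, $a\le\kappa$ for a small constant $\kappa$. This preserves the bounds on the density and on the covariance.

\emph{Perturbing the base.} Take $K\asymp h^{-d}$ mean-zero bumps of width $\asymp h$ on $\mathcal S$, not depending on $z$. The noise is unchanged, so $\mu_\omega\in\mathcal P_0\subset\mathcal P_\lambda$. The choices $(a,h)=(\kappa,N^{-1/d})$ and $(a,h)=(\kappa N^{-1/2},1)$ give lower bounds of order $N^{-1/d}$ and $N^{-1/2}$.

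\emph{Perturbing the noise.} Take $\asymp h^{-c}$ even bumps $\psi_l$ on $B$ with disjoint supports. Let each be supported on two opposite balls of radius $\asymp h$, and have mean zero on each ball. The base distribution stays uniform, and evenness keeps the noise centered. So again $\mu_\omega\in\mathcal P_0$. The choice $(a,h)=(\kappa,N^{-1/c})$ gives order $N^{-1/c}$.

\emph{Perturbing the noise locally.} Let $h\le\eps\le1$. Take $\asymp\eps^{-d}$ disjoint bumps $\chi_k$ of width $\asymp\eps$ on $\mathcal S$, and use the $K\asymp\eps^{-d}h^{-c}$ products $\chi_k(y)\psi_l(z)$. The base is uniform and the noise is centered, as before. In the density of $\nu_y$, the coefficient of $\psi_l$ is a $Ca/\eps$-Lipschitz function of $y$. For every 1-Lipschitz $g$ on $B$, the mean-zero property gives $\sum_l|\int g\psi_l|\le Ch$. Hence
\[
W_1(\nu_{y_0},\nu_{y_1})\le C\,\frac{ah}{\eps}\,|y_0-y_1| .
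\]
So $\mu_\omega\in\mathcal P_\lambda$ whenever $ah/\eps=\kappa\lambda$.

If $c\ge2$ and $\lambda\ge N^{-1/c}$, take $a=\kappa$, $\eps=(\lambda^cN)^{-1/n}$ and $h=\lambda\eps$. Then $K\asymp N$ and $ah\asymp(\lambda^d/N)^{1/n}$. If $c=1$ and $\lambda\ge N^{-1/2}$, take $a=\kappa\lambda$ and $h=\eps=(\lambda^2N)^{-1/n}$. Then $K\asymp Na^2$ and $ah\asymp(\lambda^{n-2}/N)^{1/n}$. For smaller $\lambda$, the second term of $\Phi$ is at most $N^{-1/\max(c,2)}$, which the first two families already cover.
\end{proof}

\section{Discussion}

\emph{Hyper-parameters.} The algorithm uses the model parameters through $\MM$, $\eta$ and $\eps_0$, and it selects the width from the data. For $c\ge3$, the width used in the proof of Theorem~\ref{thm:upper} corresponds to
\[
k\asymp N\eps^d\asymp\min\bigl\{N,\ (N/\lambda^d)^{c/n}\bigr\}
\]
neighbors. Using a fixed fraction of the sample is thus rate optimal when $\lambda=O(N^{-1/c})$.

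\emph{Ambient dimension.} It is suggested in \cite{ZG} that the sample size need only suffice for the manifold dimension. At the level of exponents, Theorem~\ref{thm:list} supports this for the geometry. It fails for the distribution: by Theorem~\ref{thm:lower}, the term $N^{-1/c}$ is unavoidable even for identically distributed noise on a known sphere. Our constants also depend on $n$.

\emph{Role of the list.} One could skip line 1 and select from a net of all of $\MM$. A net that resolves normal spaces to accuracy $t$ has about $\exp(t^{-d})$ members. The resulting bound, $t+\sqrt{t^{-d}/N}$, is at best of order $N^{-1/(d+2)}$. That is enough for the worst-case rate when $c\ge d+2$. It does not give the remainder $\delta_N$ in the oracle inequality, or the rate for $\lambda=0$ when $c\le d+1$.

\emph{Centering.} When $\lambda=0$ and $3\sigma<\tau$, centering is no restriction. The mean $b(y)$ of $\nu_y$ is then a parallel normal field. So $y\mapsto y+b(y)$ maps $\M$ onto a manifold with the same affine normal spaces, the same parallel transport, and reach at least $\tau-\sigma$. Relative to this manifold the noise is centered and bounded by $2\sigma$, and its covariance is unchanged. This agrees with the observation in \cite{ZG} that a uniformly biased ridge does not harm the bootstrap.

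\emph{Limitations.} Line 1 optimizes over manifolds, the exponent in the list size is large, and we have no efficient implementation. The proofs use bounded noise with nondegenerate covariance. They concern Algorithm~\ref{alg:main}, and make no claim about the original combination of a kernel density ridge with nearest neighbors.

\section{Conclusion}

For bounded, centered and nondegenerate normal noise, exchanging residuals works as well on an unknown manifold as on a known one, up to a constant factor when $d\ge3$. Under slow variation of the noise it attains the minimax Wasserstein rate, up to a logarithm in the cases listed above. Both results rest on the fact that such a principal manifold maximizes the mean squared distance once finitely many of its features are fixed.

\end{document}
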